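# Stein's Paradox in Fair Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-wise thresholding methods such as FairBayes give up accuracy to equalize the acceptance rates of protected groups on a sample. We ask whether undoing part of this correction can make the classifier both more accurate and fairer on new data, whatever the population. With disparity measured by the between-group variance of the acceptance rate, the answer depends on the number $K$ of groups. For $K\ge4$, we return a data-dependent fraction of the decisions to the unconstrained classifier. With a calibrated score this never lowers accuracy, and it can divide the expected disparity by $(K-1)/2$ or more. For $K\ge6$ the expected disparity decreases for every population, and for $K=4,5$ it decreases whenever the fair acceptance rate is bounded away from 0 and 1. For $K\le3$, no consistent procedure gains a constant factor at one population without losing one nearby. With many small groups, both the disparity and the accuracy lost to fairness fall by a constant factor for every population.

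## 1 Introduction

Zeng, Dobriban and Cheng [21] derived the Bayes-optimal classifier under demographic parity with $K$ protected groups. It thresholds the regression function in each group so that all acceptance rates agree and the thresholds have weighted average $1/2$. Their FairBayes algorithm imposes these two conditions on a sample.

On new data the rates no longer agree, because each threshold carries sampling error. FairBayes pays the full accuracy cost of parity and obtains parity only up to noise. Moving back toward the unconstrained classifier recovers accuracy, and one expects it to cost fairness. Must it?

We show that it need not. The differences between $K$ acceptance rates form a vector of dimension $K-1$, and Stein's paradox [18] begins in dimension three. The critical number of groups is therefore four, as in the race-by-gender experiment of [21]. In classical shrinkage the target is arbitrary. Here it can be the most accurate classifier, so one step improves both objectives.

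The Gaussian analogy applies only to populations within $O(n^{-1/2})$ of parity. Elsewhere the gain from shrinkage is of second order, and a rounding bias of one observation can cancel it. To cover all populations, we give a rounding of FairBayes whose bias is exactly zero.

The paper has four results.

- With this rounding, FairBayes has the same expected acceptance rate in every group. This gives an exact formula for the disparity of its mixtures with the unconstrained classifier (Proposition 4.1).
- For $K\ge4$, a James–Stein mixture improves on FairBayes without smoothness or margin conditions (Theorem 4.2).
- Near parity, this mixture beats every consistent procedure that is fair on average, and it is nearly minimax for large $K$. No comparable improvement exists for $K\le3$ (Theorem 4.4).
- With many small groups, both gains are constant fractions for every population (Theorem 5.1).

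## 2 Related Literature

Fair Bayes-optimal classifiers are characterized in [3, 6, 16, 20, 21, 23]. Xian, Yin and Zhao [20] bound the out-of-sample disparity of the empirical solution. Zeng, Cheng and Dobriban [22] show that a refinement of FairBayes is minimax rate-optimal for two groups. Li, Zou and Zhang [14] and Hou and Zhang [11] control disparity with high probability by tightening the empirical constraint. These results concern rates and worst cases, and do not ask whether a procedure can be improved at every population at once. Our improvement comes from loosening the empirical constraint.

The closest work in fairness is that of Chzhen and Schreuder [2] on regression. They interpolate between the fair and unconstrained predictors at the population level, where unfairness grows monotonically along the path. They also use ranks and sample splitting to obtain parity on average over the data. Proposition 4.1 gives a guarantee of this kind for FairBayes without splitting the threshold sample, and shows that the finite-sample path is not monotone. Cotter et al. [4] reduce the overfitting of constraints by using a second dataset. Shrinkage and variance corrections have been used to measure group performance [10, 15] and to correct subpopulation shift [1].

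Our shrinkage factors adapt those of James and Stein [12] and Efron and Morris [5]. Local asymptotic analysis of shrinkage, including minimax bounds over balls, is established in parametric models [9], and our lower bounds follow that route. Such analysis does not imply dominance over a whole model. For independent binomial proportions, for example, it predicts a gain, yet Gutmann [8] showed that Stein's paradox cannot occur on finite sample spaces. To our knowledge, uniform improvement of a fair classifier in both accuracy and disparity has not been studied.

## 3 Preliminary and Notations

Let $X$ be the features, $A\in\{1,\dots,K\}$ the protected attribute, with $K\ge2$, and $Y\in\{0,1\}$ the label. Write $\eta(x,a)=P(Y=1\mid X=x,A=a)$. A classifier $f$ accepts $(x,a)$ with probability $f(x,a)$. Its misclassification rate is $R(f)$, and its acceptance rate in group $a$ is $r_a(f)$.

A score $s(x,a)\in[0,1]$ has been trained on separate data, and $g=I(s>1/2)$ is the *unconstrained classifier*. We observe independent feature vectors, $n_a\ge1$ of them from group $a$. Let $n=\sum_an_a$, and take the group shares to be $p_a=n_a/n$. For an i.i.d. sample, this amounts to conditioning on the group sizes. A *population* is an arbitrary choice of the group distributions and the score.

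**Definition 3.1 (Disparity).** With $\bar r(f)=\sum_ap_ar_a(f)$, let
$$V(f)=\sum_ap_a\big(r_a(f)-\bar r(f)\big)^2 .$$

Demographic parity means $V(f)=0$. For two groups, $V$ is $p_1p_2$ times the square of the measure DDP of [21].

Rank each group by decreasing score, breaking ties with an independent uniform variable included in $X$. Let $U$ be the fraction of an individual's group ranked above that individual. Within group $a$, $U$ is uniform and $s=Q_a(U)$ for a non-increasing function $Q_a$. We set $Q_a(0)=1$ and $Q_a(1)=0$. Define
$$r^\star=\int_0^1I\Big(\sum_ap_aQ_a(\rho)>\tfrac12\Big)d\rho,\qquad f^\star=I(U<r^\star).$$
When $s=\eta$, $f^\star$ is the fair Bayes-optimal classifier of [21, Theorem D.1].

FairBayes [21, Algorithm 2] is its empirical version. That algorithm asks for approximate equalities and leaves the rounding open. We fix the rounding as follows, writing $[x]_l^u$ for $x$ clipped to $[l,u]$.

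**Definition 3.2 (FairBayes).** Add two artificial points, with scores 1 and 0, at the top and bottom of each group. Let $m_a=n_a+2$, and let $S_{a,0}\ge\dots\ge S_{a,m_a-1}$ be the ordered scores. Set
$$\hat r=\int_0^1I\Big(\sum_ap_aS_{a,\lfloor m_a\rho\rfloor}>\tfrac12\Big)d\rho. \tag{1}$$
For $\rho\in[0,1]$, let $\alpha_{a,j}(\rho)=[m_a\rho-j]_0^1$ and
$$c_{a,j}(\rho)=\frac{m_a-j-1}{m_a}\,\alpha_{a,j}(\rho)+\frac{j+1}{m_a}\,\alpha_{a,j+1}(\rho),\qquad 0\le j\le n_a .$$
The classifier $\hat f$ accepts a new member of group $a$ ranked between points $j$ and $j+1$ with probability $c_{a,j}(\hat r)$.

Thus the top fraction $\hat r$ of each augmented sample is accepted, and a new individual copies the decision of one of two neighbors. Outside at most two gaps per group, $\hat f$ is a deterministic thresholding rule.

We study the mixtures
$$f_\lambda=(1-\lambda)\hat f+\lambda g,\qquad 0\le\lambda\le1 .$$
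Since $R$ is affine, on every sample
$$R(f_\lambda)-R(g)=(1-\lambda)\big(R(\hat f)-R(g)\big). \tag{2}$$
Call the score *calibrated* if $P(Y=1\mid s,A)=s$, as when $s=\eta$. In that case $R(\hat f)\ge R(g)$, so every mixture is at least as accurate as FairBayes. The same holds within each group. Our upper bounds on disparity do not require calibration.

**Notations.** Let $u_a=r_a(g)$ and $\bar u=\sum_ap_au_a$. Let $\hat u_a$ be the fraction of the $n_a$ observations in group $a$ that $g$ accepts, and let $\hat u=\sum_ap_a\hat u_a$. With $\mathbb E$ denoting expectation over the sample, put
$$V_0=V(g),\qquad V_1=\mathbb EV(\hat f),\qquad d=K-1 .$$

## 4 Improving on FairBayes

**Proposition 4.1.** *For every population and all sample sizes, $\mathbb E\,r_a(\hat f)=\mathbb E\,\hat r$ for each $a$. Hence, for constant $\lambda$,*
$$\mathbb EV(f_\lambda)=(1-\lambda)^2V_1+\lambda^2V_0. \tag{3}$$
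*Moreover, $V_1\ge \min_ap_a/(288n^2)$.*

The expected disparity is therefore smallest at $\lambda^\circ=V_1/(V_0+V_1)>0$, where it equals $V_0V_1/(V_0+V_1)$. However, $\lambda^\circ$ is unknown. Since $V_0,V_1\le1/4$, the constant $\lambda=\min_ap_a/(288n^2)$ always improves on FairBayes, but only negligibly. A substantial gain requires choosing $\lambda$ from the data, and this is where the number of groups matters.

Let $\hat\sigma^2=\hat u(1-\hat u)$, and let
$$T=\frac{1}{\hat\sigma^2}\sum_an_a(\hat u_a-\hat u)^2$$
be Pearson's statistic for testing whether $g$ is fair. Take $(\gamma,q)=(1.2,1.4)$ if $K\in\{4,5\}$, and $(\gamma,q)=(2.2,2.4)$ if $K\ge6$. Define
$$D=T+\frac{T^q}{\log n}+\frac{\exp(1/\hat\sigma^2)}{n},\qquad \hat\lambda=\Big[\frac{K-3}{D}\Big]_{n^{-\gamma}}^{1},\qquad \tilde f=f_{\hat\lambda}, \tag{4}$$
with $D=\infty$ if $\hat\sigma=0$. The leading term of $D$ gives the James–Stein factor. The other two make $\hat\lambda$ constant where the Gaussian approximation fails, so that (3) applies there.

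**Theorem 4.2.** *Let $K\ge4$ and $\min_ap_a\ge p_*>0$. There are $n_0$ and $C$, depending only on $K$ and $p_*$, such that the following hold.*

*(a) If $K\ge6$ and $n\ge n_0$, then $\mathbb EV(\tilde f)<\mathbb EV(\hat f)$ for every population.*

*(b) If $K\in\{4,5\}$ and $n\ge n_0$, then $\mathbb EV(\tilde f)\le(1+Cn^{-2/5})\,\mathbb EV(\hat f)$ for every population. For each $\epsilon>0$ and all $n\ge n_1(p_*,\epsilon)$, we have $\mathbb EV(\tilde f)<\mathbb EV(\hat f)$ for every population with $r^\star\in[\epsilon,1-\epsilon]$.*

*(c) Along any sequence of populations with $\bar u\to\rho\in(0,1)$ and $nV_0/(\rho(1-\rho))\to\tau<\infty$,*
$$\lim_{n\to\infty}\frac{\mathbb EV(\tilde f)}{\mathbb EV(\hat f)}\le1-\frac{(K-3)^2}{(K-1)(K-3+\tau)} .$$

At $\tau=0$ the bound in (c) is $2/(K-1)$.

**Remark 4.3.** For $n<n_0$ one can use the constant $\lambda$ given after Proposition 4.1. For $K\ge6$, the resulting procedure has strictly smaller expected disparity than FairBayes at every sample size and every population.

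We now turn to lower bounds. Hold the shares $p_a$ fixed. Let $P^0$ be a population in which $s=\eta$ has no atoms in any group and $r^\star\in(0,1)$. Put $\sigma_\star^2=r^\star(1-r^\star)$. For $h$ in the $d$-dimensional space $H=\{h\in\mathbb R^K:\sum_a\sqrt{p_a}h_a=0\}$ and large $n$, define $P^h$ by keeping $\eta$ and tilting the feature distributions:
$$\frac{dP_a^h}{dP_a^0}=1+\frac{h_a}{\sqrt{n_a}}\cdot\frac{f^\star-r^\star}{\sigma_\star}.$$
Here $f^\star$ and $r^\star$ refer to $P^0$.

Consider any procedure $\check f_n$, which may use labels and may know $P^0$. Call it *consistent* if $\limsup\mathbb ER(\check f_n)\le R(f^\star)$ and $\mathbb EV(\check f_n)\to0$ under $P^0$. Let
$$M_n(h)=n\,\mathbb EV(\check f_n)/\sigma_\star^2,$$
where both the sample and $V$ are taken under $P^h$.

**Theorem 4.4.** *FairBayes is consistent and has $M_n(h)\to d$ for every $h$. Every consistent procedure satisfies the following.*

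*(a) If $\mathbb E\,r_a(\check f_n)$ is the same for all groups under every $P^h$, then $\liminf M_n(h)\ge d$ for every $h$.*

*(b) If $K\le3$ and $\limsup M_n(h)\le d$ for every $h$, then $M_n(h)\to d$ for every $h$.*

*(c) For every $\tau>0$,*
$$\liminf_{n\to\infty}\ \sup_{|h|^2\le\tau}M_n(h)\ge\frac{d\tau}{\tau+(\sqrt{d+2}+\sqrt2)^2}.$$

Any procedure that is as accurate as FairBayes and has vanishing disparity is consistent. Part (b) and Theorem 4.2 thus show that a constant-factor gain with no first-order loss is possible exactly when $K\ge4$.

Suppose that $g$ is fair under $P^0$. Then $|h|^2=nV_0/\sigma_\star^2$ under $P^h$, and Theorem 4.2(c) shows that $\tilde f$ has $\lim M_n(h)<d$. By part (a), it beats every consistent procedure that is fair on average. Its limit is also at most $2+d\tau/(d+\tau)$ on $|h|^2\le\tau$. By part (c), this is optimal for all $\tau$ at once, up to the additive 2 and a factor $1+O(K^{-1/2})$.

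## 5 Shrinkage with Many Small Groups

For fixed $K$, the gain is large only when $g$ is close to fair. Intersecting several attributes produces many small groups, and then sampling noise is comparable to the disparity of any classifier. In this regime we estimate $\lambda^\circ$ directly.

> **Algorithm 1** (all $n_a\ge2$).
>
> **Step 1.** Compute $\hat r$ and $\hat f$ as in Definition 3.2.
>
> **Step 2.** Compute
> $$\hat V_1=\sum_ap_a\frac{\sum_j(c_{a,j}(\hat r)-\hat r)^2}{m_a(m_a-1)},\qquad \hat V_0=\Big(\sum_ap_a\Big[(\hat u_a-\hat u)^2-\frac{\hat u_a(1-\hat u_a)}{n_a-1}\Big]\Big)_+ .$$
>
> **Output.** $f^\dagger=f_{\lambda^\dagger}$, where $\lambda^\dagger=\hat V_1/(\hat V_0+\hat V_1)$.

The estimator $\hat V_0$ is the usual noise-corrected between-group variance, as used for fairness audits in [15]. The algorithm needs no labels and no tuning.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every $K$, all sizes $n_a\ge2$ and every population,*
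$$\mathbb EV(f^\dagger)\le\frac{V_0V_1}{V_0+V_1}+\frac{C\sqrt K}{n}.$$
*For each $N$ there are $c_N>0$ and $K_N$ such that, if $2\le n_a\le N$ for all $a$ and $K\ge K_N$, then for every population*
$$\mathbb EV(f^\dagger)\le(1-c_N)\,\mathbb EV(\hat f),\qquad\text{and}\qquad\lambda^\dagger\ge c_N\ \text{ on every sample.}$$

By (2), with a calibrated score, $f^\dagger$ then also recovers at least a fraction $c_N$ of the accuracy that FairBayes gives up.

For example, take many groups of 48 observations, with $\hat r$ near $1/2$, so that $V_1\approx0.005$. If the rates $u_a$ have standard deviation $0.1$, then $V_0=0.01$ and $\lambda^\dagger\approx1/3$. The disparity and the accuracy loss both fall by about a third.

**Remark 5.2.** The proofs of Proposition 4.1 and Theorems 4.2 and 5.1 use only two properties of the weighted mean defining $\hat r$ and $r^\star$. It is non-decreasing in each argument, and it lies between the smallest and largest argument. These results therefore extend to equality of opportunity, by sampling the individuals with $Y=1$ and using the weighted harmonic mean of the scores. For predictive equality, sample those with $Y=0$ and use one minus the weighted harmonic mean of the complementary scores. These are the threshold relations of [21, Appendix E].

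## 6 Summary and Discussion

With four or more groups, equalizing acceptance rates on the sample overcorrects. A smaller correction is more accurate and has smaller expected disparity on new data.

The improvement concerns aggregate squared disparity. An individual group's deviation can increase, and the mixture tends to favor the groups that $g$ favors. By Theorem 4.4(a), some bias is necessary for a first-order gain.

Three questions remain. We do not know whether the restriction on $r^\star$ in Theorem 4.2(b) can be removed. Our proof gives no explicit value of $n_0$. We have also not treated the sum of absolute deviations reported in the multi-group experiments of [21].

## Appendix

**Additional notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_k$ for the $L^k$ norm. Let $w=(\sqrt{p_a})_a$, and let $\Pi=I-ww^\top$ be the projection onto $H$. Then $nV(f)=|\Pi(\sqrt{n_a}\,r_a(f))_a|^2$.

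Let $0=U_{a,0}<U_{a,1}<\dots<U_{a,n_a+1}=1$ be the values of $U$ in the augmented sample, so that $S_{a,j}=Q_a(U_{a,j})$. With gaps $G_{a,j}=U_{a,j+1}-U_{a,j}$, put
$$L_a(\rho)=\sum_{j=0}^{n_a}c_{a,j}(\rho)G_{a,j},\qquad B_a(\rho)=\sqrt{n_a}\,\big(L_a(\rho)-\rho\big).$$
Thus $r_a(\hat f)=L_a(\hat r)$. Define
$$Z=\Pi(B_a(\hat r))_a,\qquad\theta=\Pi(\sqrt{n_a}\,u_a)_a,\qquad\zeta_a=\sqrt{n_a}\,(\hat u_a-u_a).$$
Then
$$nV(f_\lambda)=|(1-\lambda)Z+\lambda\theta|^2,\qquad T=|\theta+\Pi\zeta|^2/\hat\sigma^2 . \tag{5}$$

We use three standard facts.

**(F1)** (Marcinkiewicz–Zygmund.) For independent centered $X_i$ and $k\ge2$, $\|\sum X_i\|_k\le C_k(\sum\|X_i\|_k^2)^{1/2}$.

**(F2)** (Kolmogorov's criterion [17, Ch. I].) Suppose a continuous process on $[0,1]$ has increments of $L^k$ norm at most $b|\rho-\rho'|^{1/2}$, where $k\ge8$. Then its $1/4$-Hölder constant has $L^k$ norm at most $C_kb$.

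**(F3)** ([13, Ch. 5], [18].) Let $x\sim N(h,I_d)$ and $t=|x|^2$. For bounded Lipschitz $\psi$,
$$\mathbb E|(1-\psi(t))x-h|^2=d+\mathbb E\big[t\psi(t)^2-2d\psi(t)-4t\psi'(t)\big].$$
For $d\ge3$ and $\psi(t)=\min\{1,(d-2)/t\}$, this risk is at most $d-(d-2)^2\mathbb E[1/t]\le d-(d-2)^2/(d-2+|h|^2)$. For $d\le2$, the estimator $x$ is admissible, also among randomized estimators.

## A Properties of FairBayes

The following are immediate from Definition 3.2. The numbers $c_{a,j}(\rho)$ are non-increasing in $j$ and non-decreasing in $\rho$. Their average over $j$ is $\rho$, and all but at most two lie in $\{0,1\}$. Also,
$$c_{a,0}(\rho)-c_{a,n_a}(\rho)\ge\tfrac23\min\{1,m_a\rho,m_a(1-\rho)\},\qquad\min\{\hat r,1-\hat r\}\ge\frac1{\max_am_a}. \tag{6}$$
The last bound is due to the artificial points.

### A.1 Proof of Proposition 4.1

Collecting the coefficient of each $\alpha_{a,j}$ gives
$$L_a(\rho)=\int_0^\rho W_{a,\lfloor m_at\rfloor}\,dt,\qquad W_{a,j}=jG_{a,j-1}+(n_a+1-j)G_{a,j},$$
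where terms with zero coefficient are omitted. Given $U_{a,j}$, the first $j$ gaps are exchangeable with sum $U_{a,j}$. The other $n_a+1-j$ gaps are exchangeable with sum $1-U_{a,j}$. Therefore
$$\mathbb E[W_{a,j}\mid U_{a,j}]=U_{a,j}+(1-U_{a,j})=1,$$
including for $j=0$ and $j=n_a+1$.

The integrand in (1) at $\rho=t$ is non-increasing in $t$, so it equals $I(t<\hat r)$ for almost every $t$. It depends on group $a$ only through $U_{a,\lfloor m_at\rfloor}$. Since the groups are independent,
$$\mathbb EL_a(\hat r)=\int_0^1\mathbb E\big[I(t<\hat r)W_{a,\lfloor m_at\rfloor}\big]dt=\int_0^1P(t<\hat r)\,dt=\mathbb E\hat r .$$
Thus $\mathbb EZ=0$, and (3) follows from (5).

For the lower bound on $V_1$, let group 1 be the largest. Put $\delta=r_1(\hat f)-r_2(\hat f)$, $c_j=c_{1,j}(\hat r)$ and $x=1/(4n_1)$. Let $\Omega'=\{U_{1,1}>x\}$ and $\Omega''=\{U_{1,n_1}<1-x\}$.

Given $\Omega'$, the rescaled values $(U-x)/(1-x)$ in group 1 form a uniform sample, and the score is non-increasing in them. If $r_1'$ is the acceptance rate in this truncated population, then $r_1(\hat f)=xc_0+(1-x)r_1'$. By the identity just proved, $r_1'$, $r_2(\hat f)$ and $\hat r$ have the same conditional mean. This and the symmetric argument give
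$$\mathbb E[\delta I_{\Omega'}]=x\,\mathbb E[(c_0-\hat r)I_{\Omega'}],\qquad\mathbb E[\delta I_{\Omega''}]=-x\,\mathbb E[(\hat r-c_{n_1})I_{\Omega''}].$$
We have $c_0\ge\hat r\ge c_{n_1}$, and $c_0-c_{n_1}\ge2/3$ by (6). Since $P(\Omega'\cap\Omega'')\ge1/2$,
$$\mathbb E|\delta|\ge\mathbb E[\delta(I_{\Omega'}-I_{\Omega''})]\ge x/3\ge1/(12n).$$
The bound follows from $V(\hat f)\ge\delta^2\min_ap_a/2$. ∎

### A.2 Moment bounds

**Lemma A.1.** *For $k\ge2$, $\|B_a(\rho)-B_a(\rho')\|_k\le C_k|\rho-\rho'|^{1/2}$. Moreover,*
$$\mathbb EB_a(\rho)^2=\frac{n_a\sum_j(c_{a,j}(\rho)-\rho)^2}{m_a(m_a-1)} .$$
*This is at most $1/4$, and it equals $\rho(1-\rho)+O(1/n_a)$.*

*Proof.* Write $G_{a,j}=E_j/\Gamma$, where the $E_j$ are independent standard exponentials and their sum $\Gamma$ is independent of the gaps. Let $\ell=\rho-\rho'>0$ and $b_j=c_{a,j}(\rho)-c_{a,j}(\rho')$. The $b_j$ lie in $[0,1]$ and have average $\ell$, so $\sum_j(b_j-\ell)^2\le(n_a+1)\ell$. Also,
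$$\Gamma\,\big(B_a(\rho)-B_a(\rho')\big)=\sqrt{n_a}\sum_j(b_j-\ell)(E_j-1).$$
Independence, $\|\Gamma\|_k\ge n_a+1$ and (F1) give the first claim. Taking $\rho'=0$ and using $\mathbb E\Gamma^2=m_a(m_a-1)$ gives the variance. Finally,
$$\sum_j(c_{a,j}-\rho)^2=(n_a+1)\rho(1-\rho)-\sum_jc_{a,j}(1-c_{a,j}),$$
and the last sum lies in $[0,1/2]$. ∎

**Lemma A.2.** *Let $\min_ap_a\ge p_*$ and $k\ge2$. With constants depending only on $K,p_*,k$,*
$$\mathbb E|Z|^2=d\,r^\star(1-r^\star)+O(n^{-1/8}),\qquad\|Z+\Pi\zeta\|_k\le C\big(\max_{a,b}|u_a-u_b|+n^{-1/2}\big)^{1/4}.$$

*Proof.* Let $\varepsilon=\max_a\sup_{\rho<1}|U_{a,\lfloor m_a\rho\rfloor}-\rho|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\varepsilon\|_k=O(n^{-1/2})$ for every $k$. By monotonicity of the $Q_a$, the integrand in (1) is 1 for $\rho<r^\star-\varepsilon$ and 0 for $\rho>r^\star+\varepsilon$. Hence $|\hat r-r^\star|\le\varepsilon$.

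By Lemma A.1 and (F2), the $1/4$-Hölder constant $[B_a]$ has bounded moments of every order. So $\|B_a(\hat r)-B_a(r^\star)\|_2=O(n^{-1/8})$. The $B_a(r^\star)$ are independent and centered, and $\operatorname{tr}\Pi=d$. This proves the first claim.

For the second, let $j=n_a\hat u_a$. Since $m_a\hat u_a\in[j,j+2]$, the rule with acceptance probabilities $c_{a,\cdot}(\hat u_a)$ agrees with $g$ outside gaps $j-1,j,j+1$. Thus $|L_a(\hat u_a)-u_a|\le3\max_iG_{a,i}$, and
$$|B_a(\hat r)+\zeta_a|\le[B_a]\,|\hat r-\hat u_a|^{1/4}+3\sqrt{n_a}\max_iG_{a,i}.$$
We may assume $k\ge8$. Each gap has $L^k$ norm $O(1/n)$, so the last term has norm $O(n^{1/k-1/2})=O(n^{-3/8})$. Since $\min_bu_b\le r^\star\le\max_bu_b$,
$$|\hat r-\hat u_a|\le\varepsilon+\max_b|u_a-u_b|+|\hat u_a-u_a| .$$
The Cauchy–Schwarz inequality completes the proof. ∎

## B Proof of Theorem 4.2

Let $\Delta=n\mathbb EV(\tilde f)-n\mathbb EV(\hat f)$ and $\sigma^2=\bar u(1-\bar u)$. We show that, for large $n$, every population satisfies
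$$\Delta<0\qquad\text{or}\qquad\Delta\le-n^{-\gamma}\,\mathbb E|Z|^2+n^{1-2\gamma}. \tag{7}$$

Let $\mathcal E=\{\max_a|\zeta_a|\le\log n\}$. By Hoeffding's inequality, $P(\mathcal E^c)$ is smaller than any power of $n$, uniformly over populations. On $\mathcal E$ we have $|\hat\sigma^2-\sigma^2|=O(n^{-1/2}\log n)$.

**Case (1): $\sigma^2<1/(5\log n)$ or $|\theta|^2>n^{0.95}$.** Work on $\mathcal E$, with $n$ large. The first alternative gives $\hat\sigma^2<1/(4\log n)$, so $D\ge n^3$. The second gives $T\ge4|\theta+\Pi\zeta|^2\ge n^{0.95}$, so $D\ge n^{0.95q}/\log n$. Since $\gamma<0.95q<3$, both imply $\hat\lambda=n^{-\gamma}$. By (3) and $|\theta|^2\le n/4$,
$$\Delta\le-n^{-\gamma}\mathbb E|Z|^2+n^{1-2\gamma}/4+nP(\mathcal E^c),$$
which gives (7).

**Case (2): $\sigma^2\ge1/(5\log n)$ and $|\theta|^2\le n^{0.95}$.** It suffices to show that every sequence of such populations, with $n\to\infty$, has a subsequence on which $\Delta<0$. We may assume that the shares converge. Put
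$$z=Z/\sigma,\qquad y=\Pi\zeta/\sigma,\qquad h=\theta/\sigma,\qquad b=\exp(1/\sigma^2)/n .$$

Here $\max_a|u_a-\bar u|=O(n^{-1/40})$. Hence $u_a(1-u_a)/\sigma^2\to1$ and $n_au_a(1-u_a)\to\infty$. So $y$ has bounded moments of every order, and it converges in law to a standard Gaussian vector on the limiting space $H$. Lemma A.2 gives $z+y\to0$ in every $L^k$, and Proposition 4.1 gives $\mathbb Ez=0$.

Let $F(t)=t+t^q/\log n+b$ and $\omega_n=n^{-1/2}\log^3n$. On $\mathcal E$ we have $|\hat\sigma^{-2}-\sigma^{-2}|=O(\omega_n)$. Also $|h|^2\le5n^{0.95}\log n$. Therefore
$$D=F(|h+y|^2)\,(1+O(\omega_n))\ \text{ on }\mathcal E,\qquad(1+|h|)\,\omega_n\to0. \tag{8}$$
All variables integrated below are bounded by powers of $n$, so $\mathcal E^c$ contributes $o(1)$. After passing to a subsequence, one of two cases holds.

**Case (2a): $h$ and $b$ converge to finite limits.** Keep the same letters for the limits. Let $\psi(t)=\min\{1,(d-2)/(t+b)\}$ and $x\sim N(h,I_d)$. By (5), (8) and uniform integrability,
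$$\frac{n\mathbb EV(\hat f)}{\sigma^2}\to d,\qquad\frac{n\mathbb EV(\tilde f)}{\sigma^2}\to\mathbb E\big|(1-\psi(|x|^2))x-h\big|^2. \tag{9}$$
When $t+b<d-2$, the integrand in (F3) equals $t-2d<0$. When $t+b>d-2$, it equals
$$\psi(t)\Big(\frac{(d+2)t}{t+b}-2d\Big)\le-(d-2)\psi(t)<0 .$$
Thus $\Delta/\sigma^2$ has a negative limit.

**Case (2b): $|h|\to\infty$, or $h$ is bounded and $b\to\infty$.** Put $t_0=|h|^2$ and $F_0=F(t_0)$, so that $F_0\to\infty$. Define
$$\lambda_0=\Big[\frac{d-2}{F_0}\Big]_{n^{-\gamma}}^1,\qquad\Lambda=\frac{\hat\lambda}{\lambda_0},\qquad\mu=\frac{t_0}{F_0},\qquad\kappa=\frac{t_0F'(t_0)}{F_0}.$$
Then $\lambda_0\to0$, $0\le\mu\le1$ and $\kappa\le\mu+q(1-\mu)$. Expanding (5) and using $\mathbb Ez=0$,
$$\frac{\Delta}{\sigma^2\lambda_0}=-2\,\mathbb E\big[\Lambda|z|^2\big]+2\,\mathbb E\big[(\Lambda-1)\langle z,h\rangle\big]+\lambda_0\,\mathbb E\big[\Lambda^2|h-z|^2\big]. \tag{10}$$

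We first dominate $\Lambda$. Replacing $D$ by $\max\{1,D\}$ does not change $\hat\lambda$, and clipping moves ratios toward 1. So $\Lambda$ lies between 1 and $F_0/\max\{1,D\}$. The function $v\mapsto\log\max\{1,F(v^2)\}$ has derivative between 0 and $C/(1+v)$, because $tF'(t)\le qF(t)$ and $F'$ is bounded on $[0,1]$. Hence, on $\mathcal E$,
$$|\log\Lambda|\le C\Big|\log\frac{1+|h+y|}{1+|h|}\Big|+O(\omega_n).$$
The absolute logarithm on the right is at most $\log(1+|y|)$. When $|y|\le(1+|h|)/2$, it is also at most $2|y|/(1+|h|)$. Treating this range and its complement separately gives
$$(1+|h|)\,|\Lambda-1|\le C(1+|y|)^C\quad\text{on }\mathcal E. \tag{11}$$

Next, restrict to $\mathcal E\cap\{|y|\le M\}$ for fixed $M$, and write $h=|h|e$ for a unit vector $e\in H$. If $|h|\to\infty$, Taylor's formula and (8) give
$$D/F_0=1+2\kappa\langle e,y\rangle/|h|+O(|h|^{-2}+\omega_n).$$
If $h$ is bounded and $b\to\infty$, then $D/F_0\to1$. In both situations, uniformly on this event,
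$$\Lambda\to1,\qquad|h|\,|\Lambda-1|\le2\kappa|\langle e,y\rangle|+o(1). \tag{12}$$

By (11) and the moment bounds, we may use (12) inside the expectations in (10). The first term tends to $-2d$. The second is at most
$$4\kappa\,\mathbb E|\langle e,y\rangle\langle e,z\rangle|+o(1)=4\kappa+o(1).$$
For the third, $\lambda_0t_0\le(d-2)\mu+n^{-\gamma}t_0=(d-2)\mu+o(1)$. It follows that $\lambda_0(1+|h|)\to0$, so the third term is at most $(d-2)\mu+o(1)$. Altogether,
$$\frac{\Delta}{\sigma^2\lambda_0}\le(d+2)\mu+4q(1-\mu)-2d+o(1)\le\max\{d+2,4q\}-2d+o(1).$$
This is eventually negative, since $d\ge3$ and $q<d/2$. This proves (7).

**Conclusion.** Proposition 4.1 gives $\mathbb E|Z|^2\ge p_*/(288n)$. If $K\ge6$, then $n^{1-\gamma}=n^{-1.2}$ is eventually smaller than this, so (7) proves (a).

If $K\in\{4,5\}$, then (7) gives $\Delta\le n^{-1.4}\le Cn^{-0.4}\,\mathbb E|Z|^2$. When $r^\star\in[\epsilon,1-\epsilon]$, Lemma A.2 bounds $\mathbb E|Z|^2$ away from zero for large $n$, so (7) gives $\Delta<0$. This proves (b).

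Under the assumptions of (c), every subsequence has a further subsequence in Case (2a), with $b\to0$ and $|h|^2\to\tau$. The limit in (9) depends only on $\tau$, and (F3) gives the stated bound. ∎

## C Proof of Theorem 4.4

Under $P^0$, the proof of Lemma A.2 shows that $\hat f$ and $f^\star$ differ on a set whose mass tends to zero in probability. Hence FairBayes is consistent. Passing to $P^h$ changes each individual's value of $U$ by $O(n^{-1/2})$, uniformly. By monotonicity, it changes $r^\star$ by at most the same amount. Lemma A.2 then gives $M_n(h)\to d$ for FairBayes.

Now let $\check f_n$ be consistent. We first show that it converges to $f^\star$. By the definition of $r^\star$, there are $t_a\in[Q_a(r^\star+),Q_a(r^\star-)]$ with $\sum_ap_at_a=1/2$, and $f^\star=I(\eta>t_a)$ almost surely in group $a$. For any $f$, under $P^0$,
$$R(f)-R(f^\star)=2\sum_ap_a\int|\eta-t_a|\,|f-f^\star|\,dP_a^0+\sum_ap_a(1-2t_a)\big(r_a(f)-\bar r(f)\big).$$
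The first sum is the fairness-aware excess risk of [22], and the second is at most $V(f)^{1/2}$ in absolute value. Since $\eta$ has no atoms, consistency implies $\mathbb E\int|\check f_n-f^\star|\,dP_a^0\to0$. Consequently, the bounded statistics
$$\beta_a=\sigma_\star^{-2}\int(f^\star-r^\star)\check f_n\,dP_a^0$$
tend to 1 in probability under $P^0$.

The log-likelihood ratio of the sample under $P^h$ against $P^0$ is $\langle h,x_n\rangle-|h|^2/2+o_P(1)$, where
$$x_n=\Pi\Big(\sum_{i=1}^{n_a}\frac{f^\star(X_{a,i},a)-r^\star}{\sigma_\star\sqrt{n_a}}\Big)_a$$
is asymptotically standard Gaussian on $H$. By contiguity, $\beta_a\to1$ in probability under every $P^h$.

Define the statistic $\hat h_n=-\sigma_\star^{-1}\Pi(\sqrt{n_a}\int\check f_n\,dP_a^0)_a$. The definition of $P^h$ gives
$$\xi_n(h):=\sigma_\star^{-1}\Pi\Big(\sqrt{n_a}\int\check f_n\,dP_a^h\Big)_a=\Pi(\beta_ah_a)_a-\hat h_n=h-\hat h_n+o_P(1), \tag{13}$$
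and $M_n(h)=\mathbb E_h|\xi_n(h)|^2$.

**Part (a).** The hypothesis says that $\mathbb E_h\xi_n(h)=0$ identically. Let $\dot\ell_n$ be the gradient in $H$ of the log-likelihood. Direct computation gives $\mathbb E_h|\dot\ell_n|^2\to d$. The likelihood ratio is a polynomial in $h$ with bounded coefficients, so we may take the divergence under the expectation:
$$\mathbb E_h\langle\xi_n(h),\dot\ell_n\rangle=-\sum_a\Pi_{aa}\,\mathbb E_h\beta_a\to-d .$$
The Cauchy–Schwarz inequality gives $\liminf M_n(h)\ge d$.

**Reduction for (b) and (c).** Take any subsequence on which $M_n(0)=\mathbb E_0|\hat h_n|^2$ is bounded. On a further subsequence, $(\hat h_n,x_n)$ converges in law under $P^0$ to some $(\hat h,x)$. By Le Cam's third lemma [19, Theorem 6.6], it also converges under every $P^h$. In the limit, $x\sim N(h,I_d)$ and the conditional law of $\hat h$ given $x$ does not depend on $h$. So $\hat h$ is a randomized estimator of a Gaussian mean. By (13) and Fatou's lemma, its risk $M(h)$ satisfies
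$$M(h)\le\liminf M_n(h)\quad\text{for all }h \tag{14}$$
along this subsequence.

**Part (b).** The hypothesis and (14) give $M\le d$ everywhere. Since $d\le2$, admissibility in (F3) forces $M=d$ everywhere. Thus every subsequence has a further subsequence on which $M_n(h)\to d$.

**Part (c).** We may assume that the lower limit is finite and apply the reduction to a subsequence attaining it. Let $\pi$ be a compactly supported $C^1$ prior density with $J=\int|\nabla\pi|^2/\pi<\infty$. The van Trees inequality [7] states that $\int M\pi\ge d^2/(d+J)$.

Take $\pi\propto(1-|h|^2/\tau)_+^\nu$ with $\nu=1+\sqrt{(d+2)/2}$. A beta integral gives
$$J=\frac{\nu d(d+2\nu)}{(\nu-1)\tau}=\frac d\tau\big(\sqrt{d+2}+\sqrt2\big)^2 .$$
Together with (14), this proves (c). ∎

## D Proof of Theorem 5.1

In this section $C$ denotes absolute constants. By Lemma A.1 and (F1), for a fixed vector $x$, the process $\sum_ax_aB_a(\rho)$ has increments of $L^8$ norm at most $C|x|\,|\rho-\rho'|^{1/2}$. Using also the Cauchy–Schwarz inequality, the process $\sum_a(B_a(\rho)^2-\mathbb EB_a(\rho)^2)$ has increments of $L^8$ norm at most $C\sqrt K\,|\rho-\rho'|^{1/2}$. Both vanish at 0, so (F2) bounds their suprema, and hence their values at $\hat r$.

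We have $|Z|^2=\sum_aB_a(\hat r)^2-(\sum_aw_aB_a(\hat r))^2$. By Lemma A.1, $n\hat V_1$ is the function $\sum_a\mathbb EB_a(\rho)^2$ evaluated at $\rho=\hat r$. Taking $x=w$ and $x=\theta$, we obtain
$$n\hat V_1\le K/4,\qquad\mathbb E\big||Z|^2-n\hat V_1\big|\le C\sqrt K,\qquad|\langle Z,\theta\rangle|\le W_1|\theta|, \tag{15}$$
for a random variable $W_1$ with $\mathbb EW_1^2\le C$.

Before the positive part is taken, $n\hat V_0-|\theta|^2$ equals
$$2\langle\theta,\zeta\rangle-\langle w,\zeta\rangle^2+\sum_a\Big(\zeta_a^2-\frac{n_a}{n_a-1}\hat u_a(1-\hat u_a)\Big).$$
The $\zeta_a$ are independent and centered with bounded fourth moments, and the terms of the last sum are centered. Taking the positive part only reduces the error. Therefore
$$\big|n\hat V_0-|\theta|^2\big|\le W_2(\sqrt K+|\theta|),\qquad\mathbb EW_2^2\le C. \tag{16}$$

The weight $\lambda^\dagger$ minimizes $\Phi(\lambda)=(1-\lambda)^2n\hat V_1+\lambda^2n\hat V_0$. By (5), (15) and (16), simultaneously for all $\lambda\in[0,1]$,
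$$|nV(f_\lambda)-\Phi(\lambda)|\le\big||Z|^2-n\hat V_1\big|+W_2\sqrt K+(2W_1+W_2)\,\lambda|\theta|. \tag{17}$$

For the oracle weight, (15) gives $\lambda^\circ|\theta|\le\sqrt{nV_1}\le C\sqrt K$. For the estimated weight, $\lambda^\dagger(n\hat V_0)^{1/2}\le(n\hat V_1)^{1/2}\le\sqrt K$. If $|\theta|>\sqrt K$, then (16) gives $|\theta|\le(n\hat V_0)^{1/2}+2W_2$. So in every case $\lambda^\dagger|\theta|\le\sqrt K+2W_2$.

The right side of (17) thus has expectation at most $C\sqrt K$ at both weights. Hence
$$n\mathbb EV(f^\dagger)\le\mathbb E\Phi(\lambda^\circ)+C\sqrt K\le n\mathbb EV(f_{\lambda^\circ})+2C\sqrt K ,$$
and (3) gives the first assertion.

Now suppose $2\le n_a\le N$. By (6), $c_{a,0}(\hat r)-c_{a,n_a}(\hat r)\ge2/(N+2)$, so $\hat V_1\ge v_N:=2(N+2)^{-4}$. Since $\hat V_0\le1/4$, we have $\lambda^\dagger\ge v_N/(v_N+1/4)$ on every sample. As $n\ge2K$, (15) gives $V_1\ge v_N-C/\sqrt K$. Finally, $V_0\le1/4$ and the first assertion give
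$$\frac{\mathbb EV(f^\dagger)}{V_1}\le\frac1{1+4V_1}+\frac{C}{V_1\sqrt K}.$$
For $K$ large in terms of $N$, the right side is at most $1/(1+v_N)$. The second assertion follows with $c_N=v_N/(1+v_N)$. ∎
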